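# Zeroth-order block methods for constrained Lipschitz minimization with optimal square-root dependence on the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an expectation-valued, $L_0$-Lipschitz function on a product of $b$ closed convex sets in $\mathbb R^n$, and let $f_\eta$ be its spherical smoothing. We ask how many single-block updates are needed to bring the stationarity residual of $f_\eta$ below $\epsilon$ from an initial gap $\Delta$. Existing schemes need $\mathcal O(b\sqrt n\,L_0\Delta\eta^{-1}\epsilon^{-2})$. We show that the correct dependence on the number of blocks is $\sqrt b$. (i) A zeroth-order scheme that selects its block by a tournament of random size needs $\mathcal O\big((\sqrt{bn}\,L_0\eta^{-1}+b\beta)\Delta\epsilon^{-2}\big)$ updates, where $\beta$ is the parameter of the residual. The second term is absent for unconstrained problems and is dominated when $\beta=L_0/\eta$, a choice that certifies approximate Clarke stationarity. (ii) For $b\ge (L_0/\epsilon)^4$ and $\beta\le\epsilon\sqrt n/\eta$, this count is optimal in every parameter, up to logarithms, among block methods that sample the smoothing distribution around the iterate. (iii) Every selection rule that ignores the objective, including the uniform and cyclic rules, must pay $b\sqrt n$ up to logarithms.

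## I. Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\omega)],\qquad \mathcal X\triangleq\prod_{i=1}^b\mathcal X_i, \tag{1}$$
where each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex and $\sum_i n_i=n$. The objective is $L_0$-Lipschitz, possibly nonsmooth and nonconvex, and is observed through sampled values. Following Shanbhag and Yousefian [1], we seek an approximate stationary point of $f_\eta(x)\triangleq\mathbb E[f(x+\eta u)]$, with $u$ uniform on the unit ball, while changing one block at a time. Three lines of work bear on this task.

*(a) Zeroth-order methods for Lipschitz objectives.* The gradient of $f_\eta$ is $\mathcal O(\sqrt nL_0/\eta)$-Lipschitz [2]. Marrinan et al. [3] accordingly obtain $\mathcal O(\sqrt n\,\eta^{-1}\epsilon^{-2})$ projection steps, each of which updates all $b$ blocks. Variance reduction lowers the number of evaluations to $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ [4], [5]. For the weaker $(\delta,\epsilon)$-stationarity of Zhang et al. [6], a number of evaluations linear in $n$ suffices [7], [8], but those guarantees do not control the residual of $f_\eta$.

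*(b) Block methods.* On smooth problems, uniform block selection multiplies the iteration count by $b$ [9], [10]. For $f_\eta$ this again gives $b\sqrt n$. The standard bounds for greedy selection retain the factor $b$ in the worst case [11]. Our selection rule combines greedy choice within a random sample, as in [12], with subsampling at geometric rates, as in [13]. Our gradient estimator uses simultaneous sign perturbations [14].

*(c) Lower bounds.* Lower bounds for stationarity usually hide a chain of directions that must be discovered in order [15]. Kornowski [16] constructs such a chain for $(\delta,\epsilon)$-stationarity. Kornowski and Shamir [17] hide a direction behind a norm term, and also show that efficient smoothing must lose roughly $\sqrt n$ in the smoothness constant. Walls that neutralize distant queries appear in [18]. We use these devices, although none of these papers counts block updates.

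*Motivation.* With large batches, the recursion in [1, Lemma 5] suggests $\mathcal O(nL_0\Delta\eta^{-1}\epsilon^{-2})$ block steps, with no dependence on $b$. For $b\gg\sqrt n$ this would beat the counts above. However, the proof of [1, Lemma 3] treats the block-selection errors within a batch as uncorrelated, although they share one block index. Their average has second moment at least $(b-1)\|\nabla f_\eta(x_k)\|^2$ for every batch size. The suggested count is therefore not established, which raises the following question.

> *Does spherical smoothing make single-block updates more efficient than they are on general smooth functions, and if so, by how much?*

*Contributions.* It does, by a factor of $\sqrt b$, provided that blocks are chosen adaptively.

(i) *A blockwise smoothness inequality.* Near any point, the Lipschitz bound for $\nabla f_\eta$ remains valid when every block of the gradient is evaluated at a different point (Proposition 1).

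(ii) *Rate and complexity guarantees.* We give a scheme that needs $\mathcal O((\sqrt{bn}L_0/\eta+b\beta)\Delta\epsilon^{-2})$ block updates (Theorem 1). For products of intervals that are not too short, a variant attains the count suggested in [1] for all $\beta$ at once (Corollary 1).

(iii) *Lower bounds.* Both terms are necessary, and no rule that ignores the objective improves on $b\sqrt n$ by more than logarithms (Theorem 2).

**Notation.** We write $x^{(i)}$ and $\nabla_i$ for the $i$th block of a vector and of a gradient. The unit ball and sphere are $\mathbb B$ and $\mathbb S$, projection is $\Pi$, the normal cone is $\mathcal N_{\mathcal X}$, and $[t]_+\triangleq\max\{t,0\}$. We set
$$m\triangleq\max_i n_i,\qquad \sigma\triangleq\eta/\sqrt n .$$
For $a\in\mathbb R^b_+$ and $S\subseteq\{1,\dots,b\}$, let $a_S\triangleq\max_{i\in S}a_i$, with $a_\emptyset=0$. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences.

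## II. Stationarity and blockwise smoothness

Throughout, $f$ is $L_0$-Lipschitz on $\mathcal X+2\eta\mathbb B$ and is extended to $\mathbb R^n$ with the same constant.

**Definition 1 (Residual mapping [1]).** For $\beta>0$ and $x\in\mathcal X$,
$$G_{\eta,\beta}(x)\triangleq\beta\big(x-\Pi_{\mathcal X}[x-\beta^{-1}\nabla f_\eta(x)]\big).$$

When $\mathcal X=\mathbb R^n$, the residual equals $\nabla f_\eta(x)$ for every $\beta$. In general, let $\partial_\eta f(x)$ be the convex hull of the Clarke gradients on $x+\eta\mathbb B$, which contains $\nabla f_\eta(x)$ [2]. If $\beta\ge L_0/\eta$, the feasible point $\hat x=x-G_{\eta,\beta}(x)/\beta$ lies within $\eta$ of $x$, so
$$G_{\eta,\beta}(x)\in\partial_{2\eta}f(\hat x)+\mathcal N_{\mathcal X}(\hat x).$$
Thus a small residual with $\beta=L_0/\eta$ already certifies approximate $2\eta$-Clarke stationarity.

We use the following standard facts.

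**Lemma 1 (Smoothing and concentration).**

(i) $f_\eta$ is $C^1$ and $\nabla f_\eta(x)=\mathbb E[\nabla f(x+\eta u)]$. The laws of $x+\eta u$ and $y+\eta u$ are within $\|x-y\|/\sigma$ in total variation. Hence $\nabla f_\eta$ is $2L_0/\sigma$-Lipschitz.

(ii) If $v$ is uniform on $\mathbb S$, $\|d\|\le 1$ and $t\ge0$, then $\mathbb P(|v^Td|\ge t)\le2\exp(-nt^2/2)$.

(iii) Let $u$ be uniform on $\mathbb B$ or on $\mathbb S$, and let $u'$ consist of $p$ fixed coordinates of $u$. For $\kappa\ge1$, we have $\big|n\|u'\|^2-p\big|\le C\kappa\sqrt p$ with probability at least $1-4\exp(-\kappa)$.

The total variation bound holds because the volumes of unit balls satisfy $V_{n-1}/V_n\le\sqrt n$. Part (ii) is the spherical cap bound [19]. For (iii), write $\|u'\|^2$ as $\chi^2_p/\chi^2_{n}$ or $\chi^2_p/\chi^2_{n+2}$ and apply the tail bounds of [20] to numerator and denominator. The claim is trivial when $\kappa$ is of order $n$ or larger.

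The next result is the source of the factor $\sqrt b$.

**Proposition 1 (Each block at its own point).** For $x\in\mathcal X$ and $0<h\le\sigma$, let
$$w_i\triangleq\max_{\|d\|\le h}\|\nabla_if_\eta(x+d)-\nabla_if_\eta(x)\|,\qquad i=1,\dots,b.$$
Then $\|w\|\le C_1L_0h/\sigma$ for an absolute constant $C_1\ge1$.

*Proof.* After translating and scaling, assume $x=0$ and $\eta=1$. Let $d_i$ attain $w_i$, and let $A_i$ be the symmetric difference of $\mathbb B$ and $\mathbb B+d_i$. For a unit vector $a\in\mathbb R^b_+$, Lemma 1(i) and the Cauchy–Schwarz inequality give
$$\sum_ia_iw_i\le\frac1{V_n}\int\sum_ia_i\mathbf 1_{A_i}(z)\|\nabla_if(z)\|\,dz\le\frac{L_0}{V_n}\int\Big(\sum_ia_i^2\mathbf 1_{A_i}(z)\Big)^{1/2}dz .$$

Write $z=rv$ with $v\in\mathbb S$. If $z\in A_i$, then $r^2-1$ lies between $0$ and $2rv^Td_i-\|d_i\|^2$. Dividing by $1+r$ gives $|r-1|\le2|v^Td_i|+h\sigma$. For $r=1+\tau h\sigma$, Lemma 1(ii) therefore yields
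$$\mathbb P_v(rv\in A_i)\le2\exp\big(-[|\tau|-1]_+^2/8\big).$$
By Jensen's inequality, the spherical average of the last integrand is at most the square root of this bound. Since $nh\sigma=h/\sigma\le1$, we also have $nr^{n-1}dr\le(h/\sigma)\exp(|\tau|)\,d\tau$. Consequently,
$$\sum_ia_iw_i\le\frac{L_0h}{\sigma}\,\sqrt2\int_{\mathbb R}\exp\big(|\tau|-[|\tau|-1]_+^2/16\big)\,d\tau .$$
The integral is finite, and maximizing over $a$ completes the proof. ∎

**Remark 1.** Smoothness alone gives a bound that is larger by $\sqrt b$. Proposition 1 is a finite-radius relative of the familiar Frobenius bound on the Hessian of a smoothing, which follows from Bessel's inequality. The restriction on $h$ is essential. For $b=n$, $f(x)=\max_ix_i$, $x=0$ and $h=4\sigma\sqrt{\ln n}$, Lemma 1(ii) gives $w_i\ge1-3/n$ for every $i$. This is why our steps have a fixed short length.

## III. A randomized zeroth-order tournament scheme

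**Assumption 1 (Problem properties).**

(i) Each $\mathcal X_i$ is nonempty, closed and convex, $x_0\in\mathcal X$, and $f_\eta(x_0)-\inf_{\mathcal X}f_\eta\le\Delta$ for some $\Delta>0$.

(ii) On $\mathcal X+2\eta\mathbb B$ we have $\tilde f=F+\zeta$. Here $F(\cdot,\omega)$ is $L(\omega)$-Lipschitz with $\mathbb E[L(\omega)^2]\le L_0^2$, while $\mathbb E[\zeta(x,\omega)]=0$ and $\mathbb E[\zeta(x,\omega)^2]\le\nu^2$.

The choice $F=f$ gives the noise model of [1], and $\nu=0$ gives that of [2], [4], [7].

Fix $\epsilon\in(0,L_0]$ and $\beta>0$. With a constant $C_2\ge1$ chosen in Lemma 2, set
$$\theta=\frac{\epsilon}{24\sqrt b},\qquad h=\min\Big\{\frac{\epsilon\sigma}{160C_1L_0},\frac\theta\beta\Big\},\qquad Q=\frac{C_2L_0}\epsilon,\qquad \delta=\frac\eta{Qn^3},$$
$$\bar N=mQ^2\Big(1+\frac{2b\nu^2}{L_0^2\delta^2}\Big),\qquad \theta_j=2^j\theta,\qquad N_j=\lceil2^{j/2}\bar N\rceil,\qquad P_j=\lceil2^{j/2}Q^{3/2}\rceil .$$

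---

**Algorithm 1 (Zeroth-order block tournament method).** All draws use fresh, independent randomness. For $k=0,\dots,K-1$:

1. Draw $j\ge0$ with probability $2^{-j-1}$. If $4^j>b$, set $S=\emptyset$ and $x_{k+1}=x_k$, and skip the remaining steps. Otherwise, draw a uniformly random set $S$ of $4^j$ blocks.
2. For $l=1,\dots,N_j$, draw $\omega_l$, a point $u_l$ uniform on $\mathbb B$, and a vector $v_l$ with independent random signs on the coordinates of $S$ and zeros elsewhere. Compute
$$Y_l=\frac{\tilde f(x_k+\eta u_l+\delta v_l,\omega_l)-\tilde f(x_k+\eta u_l,\omega_l)}\delta,\qquad \hat g_i=\frac1{N_j}\sum_lY_lv_l^{(i)}\quad(i\in S).$$
3. Shortlist the $\min\{4^j,P_j\}$ blocks of $S$ with the largest $\|\hat g_i\|$. For these blocks, compute $\hat G_i=\beta\big(x_k^{(i)}-\Pi_{\mathcal X_i}[x_k^{(i)}-\hat g_i/\beta]\big)$. Let $i_k$ maximize $\|\hat G_i\|$.
4. If $\|\hat G_{i_k}\|\ge\theta_j$, obtain $x_{k+1}$ by subtracting $h\hat G_{i_k}/\|\hat G_{i_k}\|$ from block $i_k$. Otherwise, set $x_{k+1}=x_k$.

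Return $x_R$, where $R$ is uniform on $\{0,\dots,K-1\}$.

---

Small tournaments handle residuals spread over many blocks, while the rare large ones locate residuals concentrated on few. Since $h\le\theta_j/\beta$, an accepted step stays on the segment from $x_k^{(i_k)}$ to the projected point. All iterates are therefore feasible.

In Lemmas 2–4 we condition on $x_k=x$ and write $g_i=\nabla_if_\eta(x)$.

**Definition 2 (Errors).** The estimation error is $e\triangleq\max_{i\in S}\|\hat g_i-g_i\|$. The shortlisting error is $r\triangleq(\sum_{i\in S}\|g_i\|^2/P_j)^{1/2}$ if $4^j>P_j$, and $r\triangleq0$ otherwise. Both vanish when $S=\emptyset$.

**Lemma 2 (Moment properties of the errors).** Let Assumption 1 hold. If $C_2$ is large enough, then
$$\mathbb E\Big[\frac{3e^2+r^2}{\theta_j}\Big]\le\frac{\epsilon}{512\sqrt b}.$$

*Proof.* Fix $j$ with $4^j\le b$, drop the sample index, and put $z=x+\eta u$.

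*Second moment.* Almost surely, the contribution of $F$ to $Y$ is
$$Y^F=\int_0^1\nabla F(z+\tau\delta v,\omega)^Tv\,d\tau .$$
The squared integrand is at most $nL(\omega)^2$. Given $v$, the laws of $z+\tau\delta v$ and $z$ are within $n\delta/\eta\le n^{-2}$ in total variation. Jensen's inequality then gives
$$\mathbb E[(Y^F)^2\mid j]\le\mathbb E[(\nabla F(z,\omega)^Tv)^2\mid j]+\frac{L_0^2}n\le\frac{(4^j+1)L_0^2}b,$$
because $\mathbb E[vv^T\mid j]=(4^j/b)I$. The contribution of $\zeta$ has second moment at most $4\nu^2/\delta^2$. Hence
$$\mathbb E[Y^2\mid j]\le\frac{4^{j+1}L_0^2\bar N}{bmQ^2}. \tag{2}$$

*Bias.* We have $\mathbb E[Y\mid v]=(f_\eta(x+\delta v)-f_\eta(x))/\delta$. By Lemma 1(i), this is within $L_0\delta n/\sigma$ of $\nabla f_\eta(x)^Tv$. Thus $\|\mathbb E[\hat g_i\mid S]-g_i\|\le L_0/(Qn)$ for $i\in S$.

*Fluctuation.* For independent signs $\varepsilon_l$, Euclidean vectors $c_l$ and $q\ge2$, the Khintchine–Kahane inequality [21] states that
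$$\Big(\mathbb E\Big\|\sum_l\varepsilon_lc_l\Big\|^q\Big)^{2/q}\le(q-1)\sum_l\|c_l\|^2 .$$
Take $q=2j+2$, so that $|S|^{2/q}\le4$. Bounding a maximum by an $\ell_q$ norm gives
$$\mathbb E_\varepsilon\max_{i\in S}\Big\|\sum_l\varepsilon_lY_lv_l^{(i)}\Big\|^2\le8(j+1)m\sum_lY_l^2 .$$
Symmetrization, conditional on $S$, now yields
$$\mathbb E\Big[\max_{i\in S}\|\hat g_i-\mathbb E[\hat g_i\mid S]\|^2\ \Big|\ j\Big]\le\frac{32(j+1)m\,\mathbb E[Y^2\mid j]}{N_j}.$$

Combining this with (2) and the bias bound, we obtain
$$\mathbb E[e^2\mid j]\le\frac{258(j+1)2^{3j/2}L_0^2}{bQ^2}.$$
Also $\mathbb E[r^2\mid j]\le4^jL_0^2/(bP_j)$, and $r=0$ unless $2^j>Q$. Averaging over $j$ gives
$$\mathbb E\Big[\frac{3e^2+r^2}{\theta_j}\Big]\le\frac{L_0^2}{2b\theta}\Big(\frac{774}{Q^2}\sum_{j\ge0}\frac{j+1}{2^{j/2}}+\sum_{2^j>Q}\frac1{2^{j/2}Q^{3/2}}\Big)\le\frac{C\epsilon}{C_2^2\sqrt b}.\qquad∎$$

## IV. Rate and complexity analysis

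We first show that the tournament detects a $1/\sqrt b$ fraction of the Euclidean norm of any vector, however its entries are distributed.

**Lemma 3 (Tournament inequalities).** For every $a\in\mathbb R^b_+$,
$$\text{(i)}\quad\mathbb E[a_S-2\theta_j]_+\ge\frac{\|a\|-6\theta\sqrt b}{128\sqrt b},\qquad\qquad\text{(ii)}\quad\mathbb E[a_S-\theta_j/2]_+\le\frac{2\|a\|^2}{b\theta}.$$

*Proof.* All sums over $j$ are restricted to $4^j\le b$.

(i) Denote the left side by $\Psi(a)$, and first suppose that $\|a\|=6\theta\sqrt b$. Let $c_j$ be the number of indices with $a_i\ge3\theta_j$. Given $j$, the set $S$ contains one of them with probability at least $1-\exp(-4^jc_j/b)\ge\frac12\min\{1,4^jc_j/b\}$. Hence
$$\Psi(a)\ge\frac\theta4\min\Big\{1,\ \frac1b\sum_j4^jc_j\Big\}.$$

For an index with $a_i\ge3\theta$, take the largest admissible $j$ with $a_i\ge3\theta_j$. Either $a_i<6\theta_j$, or $4^{j+1}>b$ and $a_i\le\|a\|<12\theta_j$. In both cases $4^j\ge a_i^2/(144\theta^2)$. The squares of these entries sum to at least $27\theta^2b$, so $\sum_j4^jc_j\ge3b/16$. It follows that
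$$\Psi(a)\ge\frac{3\theta}{64}=\frac{\|a\|}{128\sqrt b}.$$

Since $\Psi$ is convex and $\Psi(0)=0$, the bound $\Psi(a)\ge\|a\|/(128\sqrt b)$ extends to all larger norms. For smaller norms, (i) is trivial.

(ii) Bounding the maximum by a sum gives
$$\mathbb E[a_S-\theta_j/2]_+\le\sum_j2^{-j-1}\frac{4^j}b\sum_ia_i\mathbf 1\{2^j<2a_i/\theta\}\le\frac1{2b}\sum_ia_i\,\frac{4a_i}\theta.\qquad∎$$

**Lemma 4 (Expected descent).** Under Assumption 1,
$$f_\eta(x)-\mathbb E[f_\eta(x_{k+1})]\ge\frac h{128\sqrt b}\Big(\|G_{\eta,\beta}(x)\|-\frac{3\epsilon}4\Big).$$

*Proof.* Let $D_i=\|G_{\eta,\beta}(x)^{(i)}\|$, and let $w$ be as in Proposition 1. Suppose $S\ne\emptyset$, and put $\hat D=\|\hat G_{i_k}\|$. Projections are nonexpansive, so $D_i\le\|g_i\|$, and $\|\hat G_i\|\ge D_i-e$ on the shortlist.

Some shortlisted block has $\|g_i\|\le r$ whenever the shortlist is not all of $S$. A block of $S$ outside the shortlist therefore satisfies $D_i\le\|\hat g_i\|+e\le r+2e$. Thus
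$$\hat D\ge D_S-2e-r. \tag{3}$$

The projection inequality gives $\hat g_{i_k}^T\hat G_{i_k}\ge\hat D^2$. Integrating along an accepted step shows that $f_\eta$ decreases by at least $h(\hat D-e-w_S)$. Whether or not the step is accepted,
$$f_\eta(x)-f_\eta(x_{k+1})\ge h[\hat D-\theta_j]_+-h[e+w_S-\theta_j]_+ .$$
Using (3), subadditivity of $[\cdot]_+$, and $[t-c]_+\le t^2/(4c)$ for $c>0$, we get
$$f_\eta(x)-f_\eta(x_{k+1})\ge h[D_S-2\theta_j]_+-h[w_S-\theta_j/2]_+-h\,\frac{3e^2+r^2}{\theta_j}. \tag{4}$$
This also holds when $S=\emptyset$.

By Lemma 3(i), the first term has expectation at least $h(\|D\|-\epsilon/4)/(128\sqrt b)$. Proposition 1 gives $\|w\|\le\epsilon/160$. By Lemmas 3(ii) and 2, each subtracted term has expectation at most $h\epsilon/(512\sqrt b)$. ∎

**Theorem 1 (Rate and complexity of Algorithm 1).** Let Assumption 1 hold, and let $0<\epsilon\le L_0$ and $\beta>0$.

(i) We have $\mathbb E\|G_{\eta,\beta}(x_R)\|\le\epsilon$ when
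$$K=\Big\lceil\frac{512\sqrt b\,\Delta}{h\epsilon}\Big\rceil=\mathcal O\Big(1+\Big(\frac{\sqrt{bn}\,L_0}\eta+b\beta\Big)\frac\Delta{\epsilon^2}\Big).$$

(ii) Each iteration updates at most one block. In expectation, it uses $\mathcal O(\min\{L_0/\epsilon,\sqrt b\})$ projections onto component sets and $\mathcal O(\bar N)$ function evaluations. When $\nu=0$, $\bar N=\mathcal O(mL_0^2/\epsilon^2)$.

*Proof.* Summing Lemma 4 over $k$ gives
$$\mathbb E\|G_{\eta,\beta}(x_R)\|\le\frac{3\epsilon}4+\frac{128\sqrt b\,\Delta}{hK},$$
which proves (i). The expected number of evaluations is at most $\sum_j2^{-j}N_j=\mathcal O(\bar N)$. The expected number of projections is $\sum_{4^j\le b}2^{-j-1}\min\{4^j,P_j\}$. This is at most $\sqrt b$, and splitting the sum at $2^j=Q$ shows that it is $\mathcal O(Q)$. ∎

For intervals, the dependence on $\beta$ can be removed.

**Corollary 1 (Products of intervals).** Let Assumption 1 hold with $b=n$, and put $h=\epsilon\sigma/(160C_1L_0)$. Suppose each $\mathcal X_i$ is a possibly unbounded interval of length at least $h$. Equip it with a uniform grid of spacing $h_i\in[h/2,h]$ that contains its finite endpoints, and let $x_0$ be a grid point.

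In Algorithm 1, use the step length $h_i$ and set $\hat G_i=-\Pi_{\mathcal T_i}[-\hat g_i]$, where $\mathcal T_i$ is the tangent cone of $\mathcal X_i$ at $x_k^{(i)}$. Then $K=\mathcal O(1+nL_0\Delta\eta^{-1}\epsilon^{-2})$ iterations give
$$\mathbb E\Big[\sup_{\beta>0}\|G_{\eta,\beta}(x_R)\|\Big]\le\mathbb E\big[\operatorname{dist}(0,\nabla f_\eta(x_R)+\mathcal N_{\mathcal X}(x_R))\big]\le2\epsilon .$$

*Proof.* The first inequality follows from nonexpansiveness. The iterates stay on the grid, so they are feasible. With $D_i=|\Pi_{\mathcal T_i}[-g_i]|$, the distance at $x$ equals $\|D\|$.

The proof of (4) applies with its first term halved. The expected descent is therefore at least $h(\|D\|-5\epsilon/4)/(256\sqrt b)$. Summing over $K=\lceil512\sqrt b\Delta/(h\epsilon)\rceil$ iterations proves the claim. ∎

**Remark 2.** Suppose that $\nu=0$, that the blocks have equal size, and that $\beta\le\sqrt{n/b}\,L_0/\eta$. Algorithm 1 then uses $\mathcal O(n\sqrt m\,L_0^3\Delta\eta^{-1}\epsilon^{-4})$ evaluations. This is linear in $n$ for blocks of bounded size, and it improves on the bounds of [4], [5] when $b\gg(L_0/\epsilon)^2$. We do not claim that the evaluation count is optimal.

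## V. Lower complexity bounds

A lower bound on block updates must restrict where $f$ is observed. Otherwise, a method could solve the problem elsewhere and copy the answer in $b$ updates. We require only that observations be random and centered at the iterate.

**Definition 3 (Block methods).** A *block method with batch size $N$* starts at $x_0=0$. At step $k$, it uses fresh randomness to draw at most $N$ vectors $u\in\mathbb B$. Given the past, each has a rotation-invariant law, and they may be mutually dependent. The method is shown $f$ exactly on every ball $x_k+\eta u+\sigma\mathbb B$. It then selects a block $i_k$ and any $x_{k+1}\in\mathcal X$ that differs from $x_k$ only in that block.

The method has *fixed radius* if every $u$ is uniform on $\mathbb B$ or on $\mathbb S$ given the past. It is *oblivious* if the law of $(i_k)$ does not depend on $f$.

Computation and step lengths are unrestricted, and a method may estimate the whole gradient before choosing its block. Algorithm 1 has fixed radius. The scheme of [1] is oblivious, with its evaluation at $x_k$ corresponding to $u=0$.

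**Assumption 2 (Parameter range).** We have $\epsilon\le L_0$ and $\Delta\ge L_0\eta$. With
$$Z\triangleq\frac{8nN\Delta}{\eta\epsilon},\qquad\Lambda\triangleq\lceil4\ln Z\rceil,$$
both $b$ and $L_0/\epsilon$ are at least $\Lambda^{C_0}$, for a sufficiently large $C_0$.

We prove the lower bound $\Lambda^{-C_0}K^*$ in four cases. The last column gives a length used in the construction.

| Case | $\mathcal X$ | Methods | $K^*$ | $\ell_0$ |
|---|---|---|---|---|
| (a) | $\mathbb R^n$ | all | $\dfrac{\sqrt{bn}\,\Delta}{\eta\epsilon}$ | $\sigma\sqrt b$ |
| (b) | $\mathbb R^n$ | fixed radius | $\dfrac{\sqrt{bn}\,\Delta}{\eta\epsilon}\min\Big\{\dfrac{L_0}\epsilon,b^{1/4}\Big\}$ | $\sigma\max\Big\{\dfrac{\sqrt b\,\epsilon}{L_0},b^{1/4}\Big\}$ |
| (c) | a suitable box, $\beta\ge L_0/\eta$ | all | $\dfrac{b\Delta}\epsilon\min\Big\{\dfrac\beta\epsilon,\dfrac{\sqrt n}\eta\Big\}$ | $\max\{\epsilon/\beta,\sigma\}$ |
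| (d) | $\mathbb R^n$ | oblivious | $\dfrac{b\sqrt n\,\Delta}{\eta\epsilon}$ | $\sigma\sqrt p$ |

We take $p=12800\Lambda$ in case (d) and $p=\lfloor b/\Lambda\rfloor$ otherwise. In every case, $12800\Lambda\le p\le b/\Lambda$ and $\sigma\le\ell_0\le\eta$. The constant $C_0$ is chosen last, and no other constant depends on it.

*A long chain with a small Lipschitz constant.* Put $\gamma=1/(10\Lambda)$, $\lambda=\gamma^2/50$ and $M_0=40\Lambda^2$. We define functions $\Phi_j$, for $j\le\Lambda$, of an ordered list of real variables called *scores*. The function $\Phi_0\equiv M_0$ has no scores.

Given $\Phi_{j-1}$, write $M=M_{j-1}$ and let $A$ be a copy of $\Phi_{j-1}$. Let $B\equiv0$ if $j$ is odd. If $j$ is even, let $B$ be a second copy of $\Phi_{j-1}$ on separate scores. With a new score $s_*$ and $\bar s=\min\{s_*,(4+5\gamma)M\}$, define
$$\Phi_j=\max\Big\{A+\lambda\Big[\bar s-M+\tfrac{50}\gamma[A-(1-\gamma)M]_+\Big]_+,\ \ B+\bar s-3M\Big\}. \tag{5}$$
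Set $M_j=(1+5\gamma)M$ for odd $j$ and $M_j=(2+5\gamma)M$ for even $j$.

The scores of $A$ come first, then $s_*$, then those of $B$. The score $s_*$ and all its later copies have *level* $j$ and *scale* $\mu_j=M_{j-1}$. We write $j(t)$ for the level of the $t$th score, and call that score *closed* if $s_t\le\mu_{j(t)}$.

**Lemma 5 (Chain properties).** Let $J$ be even with $2\le J\le\Lambda$. Then $\Phi=\Phi_J$ has $T=3(2^{J/2}-1)$ scores, and the following hold.

(i) $\Phi$ is nondecreasing in each score and is $2\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Moreover, $0\le\Phi\le M_J\le2M_02^{J/2}$.

(ii) If $s_t,\dots,s_T$ are closed, then $\Phi(s)=\Phi(s_1,\dots,s_t,0,\dots,0)$.

(iii) Suppose $s^0_T$ is closed and $s_t^0\ge-20\mu_{j(t)}$ for all $t$. Then there is a *good* index $t$, meaning that $s^0_t\le5\mu_{j(t)}$ and that, on the cube $\|s-s^0\|_\infty\le1$:

- $\Phi-\lambda s_t$ is nondecreasing in $s_t$;
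- $\Phi$ does not depend on the other scores of level $j(t)$.

*Proof.* (i) The outer bracket in (5) is at most $54M$, so the first branch lies between $A$ and $A+\gamma M$. Its slope in $A$ lies in $[1,1+\gamma]$. Each level therefore changes the Lipschitz constant from $c$ to at most $(1+\gamma)c+1$. All claims follow by induction, using $(1+5\gamma)^J\le2$.

(ii) We first show that, for $j\ge1$,
$$\Phi_j\le(1-\gamma)M_j\quad\text{whenever its last score is closed.} \tag{6}$$
If $s_*$ is closed, the second branch is negative. For odd $j$ this gives $\Phi_j\le(1+\gamma)M_{j-1}=M_j-4\gamma M_{j-1}$, which implies (6). For even $j$, the same bound applied to $B$ makes the second branch at most $M_j-4\gamma M_{j-2}$, and $M_j\le4M_{j-2}$. The first branch is at most $(1+\gamma)M_{j-1}\le(1-\gamma)M_j$. This proves (6).

Now induct on $j$. If $s_t$ precedes $s_*$, then (6) gives $\Phi_j=A$ at both vectors, and the hypothesis applies to $A$. If $s_t$ is $s_*$, then $\Phi_j$ equals its first branch at both vectors, and that branch involves no later score. If $s_t$ follows $s_*$, apply the hypothesis to $B$.

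(iii) Without assuming that the last score is closed, we show that either $\Phi_j$ has a good index or $\Phi_j\ge M_j-2j$ on the cube. This is clear for $j=0$. For the inductive step there are three cases.

- Suppose $s_*^0\ge(4+5\gamma)M-1$. The second branch dominates on the cube. A good index of $B$ is then good for $\Phi_j$. If $B$ has none, then $\Phi_j\ge M_j-2j$.
- Suppose $\frac32M\le s_*^0<(4+5\gamma)M-1$. Both branches have slope at least $\lambda$ in $s_*$, so its index is good.
- Suppose $s^0_*<\frac32M$. The first branch dominates, and a good index of $A$ is good for $\Phi_j$. If $A$ has none, then $A\ge M-2\Lambda\ge(1-\gamma/2)M$. The argument of the outer bracket is then at least $-21M-M+25M>0$, so the index of $s_*$ is good.

Finally, $\gamma M_J>2J$, so (6) excludes the second alternative when $s_T^0$ is closed. ∎

*The hard instance.* Let $\alpha=20\epsilon/\lambda$ and $\ell=C_3\Lambda^3\ell_0$, with $C_3$ large. Let $J$ be the largest even integer with $3M_02^{J/2}\alpha\ell\le\Delta$. Since $\Lambda^{C_0}\le\Delta/(\epsilon\ell_0)\le Z$, we have
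$$2\le J\le\Lambda,\qquad T\le Z,\qquad T-1\ge2^{J/2}\ge\Lambda^{-C}\frac\Delta{\epsilon\ell_0}. \tag{7}$$

Choose $Jp$ *active* blocks and one coordinate in each. Divide these coordinates of $x$ by $\ell$ and arrange them as $y(x)=(y_1,\dots,y_J)$, with $y_j\in\mathbb R^p$. Draw $a_1,\dots,a_T$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. Define
$$\rho(y_j)=\big[\|y_j\|^2-\varrho\big]_+^{1/2},\qquad\psi_j(y)=2[\rho(y_j)-10\mu_j]_+,\qquad s_t(y)=a_t^Ty_{j(t)}-\psi_{j(t)}(y),$$
$$\phi(y)=\sum_{j=1}^J\psi_j(y)-\Phi(s(y)),\qquad f(x)=\alpha\ell\,\phi(y(x)).$$

In case (b) we take $\varrho=p\sigma^2/\ell^2$, which removes the typical contribution of the smoothing noise to $\|y_j\|^2$. Otherwise $\varrho=0$. In case (c) we replace every $\psi_j$ by zero and take
$$\mathcal X=\{x:\ \|y_j(x)\|_\infty\le10\mu_j/\sqrt p\ \text{ for all }j\}.$$

Given $y$, call a perturbation $\xi$ *typical* if, for all $t$ and $j$,
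$$|a_t^T\xi_{j(t)}|\le0.01,\qquad|y_j^T\xi_j|\le0.01\|y_j\|,\qquad\big|\|\xi_j\|^2-\varrho\big|\le0.01 .$$
In case (c), only the first condition is required. Finally, define the nominal scores
$$s_t^0(y)=a_t^Ty_{j(t)}-2\big[\|y_{j(t)}\|-10\mu_{j(t)}\big]_+ .$$

**Lemma 6 (Properties of the instance).** Fix $a_1,\dots,a_T$ and $x\in\mathcal X$, and put $y=y(x)$.

(i) Let $u$ have a law permitted in the case considered. With probability at least $1-\exp(-20\Lambda)$, every $\xi\in y(\eta u+\sigma\mathbb B)$ is typical.

(ii) For typical $\xi$, we have $\|s(y+\xi)-s^0(y)\|_\infty\le1/2$. Outside case (c), also $|\rho(y_j+\xi_j)-\|y_j\||\le0.2$.

(iii) $f$ is $L_0$-Lipschitz and $f_\eta(0)-\inf f_\eta\le\Delta$.

*Proof.* (i) A rotation-invariant $u$ is a uniform direction multiplied by an independent radius in $[0,1]$. Put $\varsigma=\sigma/\ell$. Lemma 1(ii)–(iii) and a union bound give, with the stated probability,
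$$|a_t^T\xi_{j(t)}|\le C\varsigma\sqrt\Lambda,\qquad|y_j^T\xi_j|\le C\varsigma\sqrt\Lambda\,\|y_j\|,\qquad\|\xi_j\|^2\le C\varsigma^2p\Lambda .$$
For fixed radius they also give $\big|\|\xi_j\|^2-p\varsigma^2\big|\le C\varsigma^2\sqrt p\,\Lambda$. The displacement from $\sigma\mathbb B$ has norm at most $\varsigma$ in these coordinates and is absorbed in the constants. For large $C_3$, the choice of $\ell_0$ makes the required quantities small enough in each case.

(ii) The quantity $\|y_j+\xi_j\|^2-\varrho$ is within $0.02\|y_j\|+0.01$ of $\|y_j\|^2$. This gives the bound on $\rho$, and hence the bound on the scores. In case (c), $s_t^0(y)=a_t^Ty_{j(t)}$ on $\mathcal X$, so the claim is immediate.

(iii) Each $\psi_j$ is $(2+\sqrt\varrho)$-Lipschitz, so $\phi$ is $8\Lambda(1+\sqrt\varrho)$-Lipschitz. Assumption 2 gives $8\Lambda\alpha\le L_0/2$. In case (b), $\ell_0\ge\sigma\sqrt b\,\epsilon/L_0$ gives $8\Lambda\alpha\sqrt\varrho\le L_0/2$ for large $C_3$.

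At $y=0$, the values $\psi_j(\xi)$ vanish for typical $\xi=y(\eta u)$, and they never exceed $2\sqrt n$. Hence $f_\eta(0)\le\alpha\ell$. Since $f\ge-\alpha\ell M_J$, the choice of $J$ bounds the gap. ∎

We say that $x$ *reaches* $t$ if $a_t^Ty_{j(t)}>\|y_{j(t)}\|/20$, where $y=y(x)$. From the definition of $s^0$,
$$x\text{ does not reach }t\quad\Longrightarrow\quad s_t^0(y)\le\mu_{j(t)}/2. \tag{8}$$

**Lemma 7 (Nonstationarity).** If $x\in\mathcal X$ does not reach $T$, then $\|G_{\eta,\beta}(x)\|>\epsilon$.

*Proof.* We find a direction $d$, supported on one level, along which $\phi$ decreases at rate at least $\lambda\|d\|/7$ from every $z=y+\xi$ with $\xi$ typical.

Suppose first that $\|y_j\|\ge11\mu_j$ for some $j$, which cannot happen in case (c). Take $d=-y_j/\|y_j\|$. Then $\psi_j$ decreases at rate
$$\frac{2z_j^Ty_j}{\rho(z_j)\|y_j\|}\ge\frac{2(\|y_j\|-0.01)}{\|y_j\|+0.2}\ge\frac32 .$$
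Since $|a_t^Td|\le1$, no score decreases. Thus $\phi$ decreases at rate at least $3/2$.

Otherwise, $s_t^0\ge-13\mu_{j(t)}$ for all $t$, and $s_T^0$ is closed by (8). Let $t$ be a good index from Lemma 5(iii), with level $j$ and scale $\mu$. Then $a_t^Ty_j\le7\mu$. For $d=10\mu a_t-y_j$ we have
$$a_t^Td\ge3\mu,\qquad3\mu\le\|d\|\le21\mu .$$
In case (c), or if $\|y_j\|<9\mu$, the function $\psi_j$ vanishes near $z$. In the remaining situation, $z_j^Td\le70\mu^2-81\mu^2+0.21\mu<0$. In either event, $\psi_j$ does not increase along a short move in direction $d$. By Lemmas 6(ii) and 5(iii), $\phi$ decreases at rate at least $3\lambda\mu\ge\lambda\|d\|/7$.

Let $\bar d\in\mathbb R^n$ be the corresponding displacement of $x$, so that $\|\bar d\|=\ell\|d\|$. Atypical perturbations have probability at most $\exp(-20\Lambda)$, and $\phi$ is $8\Lambda(1+\sqrt n)$-Lipschitz. Hence $g=\nabla f_\eta(x)$ satisfies
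$$-g^T\bar d\ge\frac{\alpha\lambda}8\|\bar d\|=\frac52\epsilon\|\bar d\|.$$
This settles the unconstrained cases.

In case (c), $x+\bar d\in\mathcal X$. With $G=G_{\eta,\beta}(x)$, the projection inequality $(G-g)^T(\bar d+G/\beta)\le0$ gives
$$-g^T\bar d\le\|G\|\big(\|\bar d\|+\|g\|/\beta\big).$$
Since $\ell\ge\alpha/\beta$, we have $\|g\|/\beta\le8\Lambda\ell\le\|\bar d\|$. Therefore $\|G\|\ge5\epsilon/4$. ∎

**Theorem 2 (Lower bounds on block updates).** Let Assumption 2 hold. In each of the cases (a)–(d), and for every method of the indicated class, there is an $L_0$-Lipschitz $f$ with $f_\eta(0)-\inf f_\eta\le\Delta$ such that
$$\mathbb P\big(\|G_{\eta,\beta}(x_k)\|>\epsilon\ \text{ for all }k\le\Lambda^{-C_0}K^*\big)\ge3/4 .$$

*Proof.* Put $K=\lfloor\Lambda^{-C_0}K^*\rfloor$, so that $K+1\le Z^2$, and let $q=\lfloor10^{-5}p\rfloor$. Say that $x$ is *near* $t$ if changing at most $q$ coordinates of $y(x)$ gives a point that reaches $t$.

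If $x$ is near $t$, there is a set $I$ of $q$ coordinates of level $j(t)$ for which
$$(a_t)_{I^c}^T(y_{j(t)})_{I^c}>\tfrac1{40}\|(y_{j(t)})_{I^c}\|,$$
because $\|(a_t)_I\|\le1/40$. For $x$ independent of $a_t$, Hoeffding's inequality therefore gives
$$\mathbb P(x\text{ is near }t)\le\binom pq\exp(-p/3200)\le\exp(-p/6400)\le\exp(-2\Lambda). \tag{9}$$

Let $f^{[t]}$ be obtained from $f$ by replacing all scores after the $t$th by zero. It depends only on $a_1,\dots,a_t$. Run the method on $f$ and on every $f^{[t]}$, using the same internal randomness. Consider two events:

- In the first $K$ steps on $f$, every point shown is a typical perturbation of the current iterate.
- For every $t$, no iterate with index at most $K$ in the run on $f^{[t]}$ is near an index larger than $t$.

By Lemma 6(i) and (9), the probability that either fails is at most
$$KN\exp(-20\Lambda)+T^2(K+1)\exp(-2\Lambda)\le1/8 .$$

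Assume both events hold. Let $\tau_t$ be the first time the run on $f$ reaches some index at least $t$, and suppose $\tau_t\le K$. By (8) and Lemma 6(ii), the scores $s_t,\dots,s_T$ are closed at every point shown before time $\tau_t$. Lemma 5(ii) gives $f=f^{[t]}$ at those points. The two runs therefore share the iterates $x_0,\dots,x_{\tau_t}$, and none of these is near an index larger than $t$.

It follows that at least $q+1$ updates of active blocks separate $\tau_t$ from $\tau_{t+1}$. Reaching $T$ by time $K$ thus requires at least $(T-1)(q+1)$ such updates.

In cases (a)–(c), $K^*=b\Delta/(\epsilon\ell_0)$ and $q+1\ge\Lambda^{-C}b$. By (7), the required number of updates exceeds $K$ when $C_0$ is large.

In case (d), choose as active the $Jp$ blocks with the smallest expected number of selections in the first $K$ steps. This choice does not depend on $f$. By Markov's inequality and (7), the probability of at least $T-1$ active updates is at most
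$$\frac{KJp}{b(T-1)}\le\Lambda^{C-C_0}\le\frac18 .$$

In every case, with probability at least $3/4$, no iterate up to time $K$ reaches $T$. Lemma 7 then bounds all their residuals from below. Averaging over $a_1,\dots,a_T$ yields a fixed $f$ with the stated property. ∎

**Remark 3.** The following statements hold under Assumption 2, up to powers of $\Lambda$.

(i) If $b\ge(L_0/\epsilon)^4$ and $\beta\le\epsilon\sqrt n/\eta$, cases (b) and (c) match Theorem 1. The optimal number of block updates for fixed-radius methods is then
$$\widetilde\Theta\Big(\Big(\frac{\sqrt{bn}\,L_0}\eta+b\beta\Big)\frac\Delta{\epsilon^2}\Big).$$
For $\beta<L_0/\eta$ the second term is dominated, so case (b) alone suffices.

(ii) Case (a) shows that the factor $\sqrt{bn}\,\Delta/\eta$ persists when the sampling radius may vary.

(iii) Case (d) shows that for $b\gg\sqrt nL_0/\epsilon$, no choice of step sizes or polynomial batch sizes lets the scheme of [1] attain $\mathcal O(nL_0\Delta\eta^{-1}\epsilon^{-2})$ updates.

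## VI. Concluding remarks

Any one block of a spherical smoothing can have curvature of order $\sqrt nL_0/\eta$, but only a few blocks can have that much curvature near the same point. A method that adapts its block choice to the objective can exploit this, reducing the dependence of the update count from $b\sqrt n$ to $\sqrt{bn}$. Our lower bounds show that adaptivity is necessary and that the resulting count is optimal, up to logarithms, in the range of Remark 3(i). We have not determined the exact dependence on $\epsilon$ when $\epsilon<L_0b^{-1/4}$, when $\beta>\epsilon\sqrt n/\eta$ on general sets, or when the sampling radius may vary.
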